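# The Query Complexity of Learning Correlated Equilibria in Smooth Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many value and gradient queries are needed to learn an $\varepsilon$-correlated equilibrium of a smooth concave game in high dimension. Mixtures of lazy learners need $\exp(\widetilde O(1/\varepsilon))$ queries. Published hardness results for this class either concern learning against an adversary or restrict the support of the output, so they leave room for a fully polynomial algorithm. We prove that every randomized algorithm needs $\exp(\Omega(1/\varepsilon))$ queries, with no restriction on its output, already for two players in dimension $\mathrm{poly}(1/\varepsilon)$. This determines the exponent up to a logarithmic factor. For games in which the opponents affect a player only through a linear term, we determine it up to a constant: with strong concavity $\mu$ between zero and a small absolute constant, the query complexity is $\exp\big(\Theta(1/\sqrt{\varepsilon(\varepsilon+\mu)})\big)$. The lower bound builds the nested restart schedule of multi-scale lazy learning into the payoffs of a fixed game.

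## 1 Introduction

**Background on learning in concave games.** In a concave game [Ros65], each player picks a point of a convex set in $\mathbb R^d$ and has a utility that is concave in that point. We consider the following learning problem.

1. In each round, the learner chooses one action for every player.
2. It observes every player's utility at this profile, and its gradient in that player's own action.
3. After the last round, it outputs a distribution over profiles, which should be an approximate equilibrium.

The learner is centralized and has unlimited computation. A lower bound for it therefore applies to every learning dynamic driven by such feedback.

Coarse correlated equilibria are easy to learn in this model. If each player runs online gradient ascent [Zin03], then $O(1/\varepsilon^2)$ rounds suffice in every dimension.

**From coarse to correlated equilibria: motivation and challenges.** In a correlated equilibrium (CE) [Aum74], a player may look at the recommended action before deviating. Finding one when the action sets are very large is a long-standing problem [PR08]. For concave games it is posed as Question 3 of [ADF+26a].

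The main positive result is the multi-scale reduction of [DDFG24, PR24]. A player mixes about $1/\varepsilon$ lazy learners, each of which restarts whenever the next slower one moves. Kontogiannis, Pollatos, Mertikopoulos and Panageas [KPMP26] carried this scheme to combinatorial bandits by training all the learners on one shared estimator. The nested restarts make the number of rounds exponential in $1/\varepsilon$.

Two kinds of evidence suggest that this cost is necessary, but neither proves it.

- Minimizing swap regret against an adversary takes exponentially many rounds [DDFG24, PR24, DFG+24]. An equilibrium learner, however, faces a fixed game, controls every player, and chooses its output in hindsight.
- For every $C$ there is a $c$ such that finding a $d^{-c}$-CE supported on at most $d^C$ profiles takes $2^{\Omega(d/\log d)}$ utility queries [ADF+26a, ADF+26b]. Since $c$ depends on $C$, this allows an algorithm whose queries and support are both polynomial in $d$ and $1/\varepsilon$. Those papers note that the intermediate problem in their reduction has exactly such an algorithm.

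This leaves the following question.

> *Can a correlated equilibrium of a smooth concave game be learned from $\mathrm{poly}(d,1/\varepsilon)$ queries? If not, what is the right dependence on $\varepsilon$?*

| Source | Bound | Scope |
|---|---|---|
| [DDFG24, PR24] | $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ | upper bound |
| [DFG+24] | $\exp(\Omega(\min\{\varepsilon^{-1/6},d^{1/14}\}))$ | lower bound against an adversary |
| [ADF+26a, ADF+26b] | $2^{\Omega(d/\log d)}$ at $\varepsilon=d^{-c}$ | lower bound for support at most $d^C$ |
| **Theorem 4.1** | $\exp(\Omega(\min\{\kappa,d^{1/22}\}))$ | lower bound for all algorithms and outputs |
| **Theorem 4.2** | $\exp(O(\kappa))$ | upper bound for linearly coupled games |

*Table 1. Here $\kappa=1/\sqrt{\varepsilon(\varepsilon+\mu)}$, where $\mu$ is the strong concavity parameter. The games in Theorem 4.1 are linearly coupled.*

**Our contributions.** We answer the first question negatively and determine the rate. Call a game *linearly coupled* if the opponents affect a player's incentives only through a term that is linear in the player's own action.

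**Theorem** (Abridged; see Corollary 4.3). *In dimension $d\ge\mathrm{poly}(1/\varepsilon)$, learning an $\varepsilon$-CE of a two-player smooth concave game takes $\exp(\widetilde\Theta(1/\varepsilon))$ queries. For linearly coupled games it takes $\exp(\Theta(1/\varepsilon))$ queries, and $\exp(\Theta(1/\sqrt\varepsilon))$ queries if the utilities are strongly concave with a small constant modulus.*

Thus multi-scale laziness is nearly optimal among all algorithms, and a constant condition number does not remove the exponential cost.

**Technical overview.** A depth-first tour of a binary tree with $K$ levels is a nested restart schedule of length about $2^K$. We build a bilinear game whose actions record a moment of this tour, using $O(1)$ coordinates per level. A player can always deviate by completing the scales in progress and discarding the finished ones. Discarding may cost one unit at each of many scales. We arrange that each such loss is more than offset by the other player's gain at the next coarser scale. The two deviations then gain at least one unit in total until the tour ends (Lemma 3.2). This holds for every pair of actions, so no correlation can avoid it.

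Interactions occur only between adjacent levels, so the payoff matrix has constant operator norm. This lets us turn the game into a smooth one on a Euclidean ball, at the cost of a factor $O(K)$ in the gain. We hide its coordinates along nearly orthogonal random directions, so that a query reveals only one more step of the tour.

For the upper bound we mix frozen learners that share one unbiased estimator, as in [KPMP26], and weight them harmonically by age. Harmonic weights were introduced for high-dimensional calibration by Fishelson and Mohri [FM26], and we claim no originality for that device. Appendix A credits the other techniques we use.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. Unmarked norms are Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$.

**Smooth concave games.** Player $i\in[n]$ has a known closed convex action set $\mathcal X_i$, which contains the origin and lies in the unit ball of $\mathbb R^d$. The utility $u_i$ is continuous. In the player's own action it is differentiable and $\mu$-strongly concave, where $\mu\in[0,1]$ and $\mu=0$ means concave. We call the game *smooth* if, for all profiles $x,x'$,

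$$\|\nabla_i u_i(x)\|\le1,\qquad \|\nabla_i u_i(x)-\nabla_i u_i(x')\|\le\|x-x'\|.$$

It is *linearly coupled* if

$$u_i(x)=\langle x_i,f_i(x_{-i})\rangle-\Phi_i(x_i)+h_i(x_{-i}).$$

After scaling, this class contains multilinear games with smooth regularizers and the imitation games of [ADF+26a].

**Equilibria and queries.** A distribution $\pi$ over profiles is an *$\varepsilon$-CE* if, for every player $i$ and every Borel map $\phi:\mathcal X_i\to\mathcal X_i$,

$$\mathbb E_{x\sim\pi}\big[u_i(\phi(x_i),x_{-i})-u_i(x)\big]\le\varepsilon .$$

A query at $x$ returns $u_i(x)$ and $\nabla_i u_i(x)$ for all $i$. Let $Q(\varepsilon,\mu,d)$ be the least number of queries with which a randomized algorithm outputs an $\varepsilon$-CE with probability at least $2/3$ in every two-player smooth game with these parameters. The output may be any Borel distribution. Define $Q_{\rm lin}\le Q$ in the same way for linearly coupled games. Throughout, $\varepsilon\le1/2$ and

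$$\kappa=\frac1{\sqrt{\varepsilon(\varepsilon+\mu)}}.$$

## 3 Tour-Game: A Game That Enforces Nested Restarts

**Multi-scale laziness as an obstacle.** While a learner is frozen, a swap function can do no better than a fixed action. That fixed action is the benchmark of the next faster learner, so the benchmarks of adjacent scales cancel. This gives the following bound of [DDFG24, PR24], which we prove for our oracle in Appendix B.

**Proposition 3.1** (Lazy upper bound). $Q(\varepsilon,\mu,d)\le\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$.

We now use a cancellation between adjacent scales to show that a long schedule cannot be shortened.

### 3.1 The finite game

Take the complete binary tree with $K\ge2$ levels, and count each node as its own ancestor. Let $\nu_1,\dots,\nu_N$ be the depth-first walk that starts and ends at the root and crosses each edge twice. Then $N=2^{K+1}-3$. An internal node is visited three times and a leaf once.

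Let $\alpha_b$ and $\omega_b$ be the times of the first and last visits to node $b$. The walk is in the subtree of $b$ exactly during $[\alpha_b,\omega_b]$. The letter $c$ always denotes a non-root node. Its parent is visited at times $\alpha_c-1$ and $\omega_c+1$.

Let $Z_b\subseteq[N]$ be the set of all visits to ancestors of $b$. A *state* is a set

$$a=Z_b\cap[t],\qquad 0\le t\le N,$$

which we identify with its indicator vector. Its *clock* is $t(a)=\max a$, with $t(\emptyset)=0$. The state is *unfinished* if $t(a)<N$, and in that case its deviation is

$$a^+=Z_{\nu_{t(a)+1}}.$$

For $z,z'\in\mathbb R^N$, put $w_c(z)=z_{\alpha_c-1}-z_{\omega_c+1}$. The payoff for playing $z$ against $z'$ is

$$P(z,z')=z_1+\sum_c\Big[z_{\alpha_c}\,w_c(z')-2\,w_c(z)\big(z'_{\omega_c}+z'_{\omega_c+1}\big)\Big].\tag{1}$$

For a state, $w_c=1$ means that the parent of $c$ is waiting for the subtree of $c$ to be completed. A player is rewarded for starting a subtree on which the opponent is waiting. A player is penalized for waiting on a subtree that the opponent has completed.

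**Lemma 3.2** (Cancellation across scales). *For all unfinished states $a,a'$,*

$$\big[P(a^+,a')-P(a,a')\big]+\big[P(a'^+,a)-P(a',a)\big]\ge1 .$$

We next pass to a polytope. Write $P(z,z')=\langle z,Bz'+e_1\rangle$. Let $D$ be the diagonal matrix with entry $\sqrt2$ at first visits and $1$ elsewhere. These weights are needed only to handle strong concavity. Define

$$\mathcal P=\mathrm{conv}\{Da: a\text{ a state}\},\qquad R(\xi)=D^{-1}(BD^{-1}\xi+e_1).$$

Then $\langle Da,R(Da')\rangle=P(a,a')$. Let $[z]_t$ be the vector $z$ with all coordinates after $t$ set to zero.

**Lemma 3.3** (The tour polytope).

1. *If $\xi\in\mathcal P$, then $[\xi]_t\in\mathcal P$ for all $t\ge0$. Moreover $\|\xi\|^2\le4K$, $\|\xi\|_1\le4K$, $\|R(\xi)\|\le20\sqrt K$ and $\|R(\xi)\|_1\le31K$.*
2. *$R$ is $10$-Lipschitz. If $\xi$ is supported in $[t]$, then $R(\xi)$ is supported in $[t+1]$.*
3. *On the face $\{\xi\in\mathcal P:\xi_N=0\}$ there is a Borel map $\Delta$ with $\xi+\Delta(\xi)\in\mathcal P$ and*

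$$\langle\Delta(\xi),R(\xi')\rangle+\langle\Delta(\xi'),R(\xi)\rangle\ge1,\qquad \langle\xi,\Delta(\xi)\rangle\le5,\qquad\|\Delta(\xi)\|^2\le8K .$$

### 3.2 Instantiating the game on a Euclidean ball

From now on $K$ exceeds a sufficiently large absolute constant $K_0$, and $O(\cdot)$ hides absolute constants. Fix $\lambda\in[0,1/40]$ and set

$$\rho=32\sqrt K,\qquad \tau=K^{-3},\qquad \gamma=K^{-10},\qquad \eta=\frac1{1+32\lambda K}.$$

Let $V$ be a $d\times N$ matrix with columns $v_1,\dots,v_N$. Call it *incoherent* if the columns are unit vectors and $|\langle v_i,v_j\rangle|\le\gamma$ for $i\ne j$. Let $\sigma(r)=\mathrm{sign}(r)\max\{|r|-\tau,0\}$, applied coordinatewise. Define

$$s(x)=\sigma(V^\top x),\qquad \xi(x)=\Pi_{\mathcal P}\,s(x),\qquad f(y)=V\sigma\big(R(\xi(y))\big),$$

$$\Psi(x)=\tfrac12\,\mathrm{dist}\big(V^\top x,\ \mathcal P+[-\tau,\tau]^N\big)^2,$$

$$U(x,y)=\langle x,f(y)\rangle-\Psi(x)-\tfrac\lambda2\|x\|^2 .$$

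In **Tour-Game**, two players choose $x$ and $y$ in the ball of radius $\rho$ and receive $U(x,y)$ and $U(y,x)$. The function $\Psi$ is convex and differentiable. Hence the game is linearly coupled and $\lambda$-strongly concave.

**Lemma 3.4** (Smoothness). *If $V$ is incoherent, then on the product of the two balls $\nabla_xU$ is $21$-Lipschitz and has norm at most $4\rho$.*

Call an action $x$ *unfinished* if $|\langle v_N,x\rangle|\le\tau$.

**Lemma 3.5** (Profitable deviations). *If $V$ is incoherent, there is a Borel map $\phi$ from the ball to itself such that, for all unfinished $x,y$,*

$$\big[U(\phi(x),y)-U(x,y)\big]+\big[U(\phi(y),x)-U(y,x)\big]\ge\eta/4 .$$

Let $V^{(t)}$ be $V$ with all columns after the $t$-th replaced by zero.

**Lemma 3.6** (One step per query). *Suppose that $|\langle v_i,x\rangle|\le\tau$ and $|\langle v_i,y\rangle|\le\tau$ for all $i\ge t$. Then the query $(x,y)$ has the same answer in the games defined by $V$ and by $V^{(t)}$.*

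Lemma 3.3 is proved in Appendix C, and Lemmas 3.4–3.6 in Appendix D.

### 3.3 Proof of Lemma 3.2

We first record three facts about a state $a$. Write $a=Z_{b'}\cap[t(a)]$.

**(S1)** *If $\alpha_b\le t(a)\le\omega_b$, then $a$ contains every visit to $b$ up to time $t(a)$.* Indeed, $b$ is an ancestor of $\nu_{t(a)}$, which is an ancestor of $b'$.

**(S2)** *We have $w_c(a)=1$ if $\alpha_c-1\le t(a)\le\omega_c$, and $w_c(a)=0$ otherwise.* In the first case, apply (S1) to the parent of $c$. If $t(a)<\alpha_c-1$, neither $\alpha_c-1$ nor $\omega_c+1$ lies in $a$. If $t(a)>\omega_c$, both do or neither does, since they are visits to the same node.

Call $b$ *absent* from $a$ if $\alpha_b\notin a$, *closed* if $\omega_b\in a$, and *open* otherwise. An open node satisfies $\alpha_b\le t(a)<\omega_b$.

**(S3)** *For unfinished $a$, passing to $a^+$ adds the remaining visits to open nodes and deletes all visits to closed nodes. Absent nodes stay absent, except for the node with $\alpha_b=t(a)+1$, if there is one.* This follows from (S1), because $a^+$ consists of the visits to the nodes with $\alpha_b\le t(a)+1\le\omega_b$.

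Let $W(a)=\{c:w_c(a)=1\}$. Let $\iota(a,a')=1$ if $t(a)+1=\alpha_b$ for a node $b$ that is the root or lies in $W(a')$, and let $\iota(a,a')=0$ otherwise. Put

$$\ell(a,a')=\#\{c\in W(a'):\omega_c\in a\},\qquad j(a,a')=\#\{c\in W(a):\omega_c+1\in a'\}.$$

The state $a^+$ has clock $N$, so $w_c(a^+)=0$ for all $c$. The root is not closed in $a$. Therefore (1) and (S3) give

$$P(a^+,a')-P(a,a')=\iota(a,a')-\ell(a,a')+2\ell(a',a)+2j(a,a').$$

Add the same identity with $a$ and $a'$ exchanged. The negative terms are absorbed, and the sum is at least

$$\iota(a,a')+\ell(a,a')+2j(a,a').$$

By symmetry we may assume that $t:=t(a)\le t':=t(a')$. We show that one of these three integers is positive.

*Case 1: $t=0$.* The root is first visited at time $1$, so $\iota(a,a')=1$.

*Case 2: $t\ge1$ and $W(a)\subseteq W(a')$.* Between times $t$ and $t+1$ the walk crosses the edge between some node $c$ and its parent. By (S2), $c\in W(a)$, and hence $c\in W(a')$. If the step goes down, then $\alpha_c=t+1$ and $\iota(a,a')=1$. If it goes up, then $\omega_c=t\in a$ and $\ell(a,a')\ge1$.

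*Case 3: $W(a)\not\subseteq W(a')$.* Choose $c\in W(a)\setminus W(a')$ closest to the root, and let $b$ be its parent. Since $t'\ge t\ge\alpha_c-1$, fact (S2) gives $t'\ge\omega_c+1$. If $b$ is not the root, then $b\in W(a)$ by (S2), and so $b\in W(a')$ by the choice of $c$. In either case $\alpha_b\le t'\le\omega_b$. By (S1), $\omega_c+1\in a'$, so $j(a,a')\ge1$. ∎

## 4 Main Result

### 4.1 The lower bound

A query advances the tour by at most one step, and an approximate equilibrium must put mass on its end. Appendix E makes this precise.

**Theorem 4.1** (Query lower bound). *There are absolute constants $c_0\in(0,1)$ and $K_0$ with the following property. Let $0\le\mu\le1/840$ and $K=\lfloor\min\{c_0\kappa,\ d^{1/22}\}\rfloor$. If $K\ge K_0$, then*

$$Q_{\rm lin}(\varepsilon,\mu,d)\ge2^K .$$

*The hard games are symmetric, and both action sets are the unit ball.*

For example, with $\mu=1/840$ and $\varepsilon=d^{-1/11}$, every algorithm needs $2^{\Omega(d^{1/22})}$ queries. So no algorithm uses $\mathrm{poly}(d,1/\varepsilon)$ queries. The same bound holds for the number of rounds of any self-play dynamic that observes values and gradients at the profiles it plays.

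### 4.2 A matching algorithm

Consider a linearly coupled game with $n$ players. By moving a linear term into $\Phi_i$, we may assume that $f_i(0)=0$. The oracle then gives access to both parts of the utility:

$$f_i(x_{-i})=\nabla_iu_i(0,x_{-i})-\nabla_iu_i(0,0),\qquad \nabla\Phi_i(x_i)=-\nabla_iu_i(x_i,0).$$

In each round, every player creates one frozen action. The player mixes the last $J$ of these, giving roughly equal weight to each dyadic range of ages.

> **Algorithm 1: Harmonic-CE**
>
> Set $J=\lceil e^{170\kappa}\rceil$, $h=\sum_{j\le J}1/j$, $\theta_j=1/(jh)$, $T=\lceil8J/\varepsilon\rceil$ and $\delta=\varepsilon/8$. Put $x_{i,t}=g_{i,t}=0$ for $t\le0$.
>
> For $t=1,\dots,T$:
>
> 1. *Mixing.* Let $\pi_t$ be the product distribution in which player $i$ plays $x_{i,t-j}$ with probability $\theta_j$, for $j\in[J]$.
> 2. *Estimation.* Draw $n$ independent profiles from $\pi_t$. Let $g_{i,t}$ be the average of $f_i$ over them.
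> 3. *Freezing.* Let $p_{i,t}=\sum_{j\le J}\theta_jg_{i,t-j}$. Let $x_{i,t}$ maximize $\langle x,p_{i,t}\rangle-\Phi_i(x)$ over $\mathcal X_i$ to within $\delta$.
>
> Output $\frac1T\sum_t\pi_t$.

**Theorem 4.2** (Query upper bound). *In every smooth linearly coupled game with $n$ players, and in every dimension, Algorithm 1 outputs an $\varepsilon$-CE with probability at least $2/3$. It uses $n^2\exp(O(\kappa))$ queries.*

The proof is in Appendix F. Together with Proposition 3.1, the two theorems give the following.

**Corollary 4.3** (Tightness). *For all sufficiently small $\varepsilon$, all $\mu\in[0,1/840]$ and all $d\ge\kappa^{22}$,*

$$\log Q_{\rm lin}(\varepsilon,\mu,d)=\Theta\Big(\frac1{\sqrt{\varepsilon(\varepsilon+\mu)}}\Big).$$

*For general smooth concave games and $d\ge\varepsilon^{-22}$,*

$$\Omega(\varepsilon^{-1})\le\log Q(\varepsilon,0,d)\le O(\varepsilon^{-1}\log\varepsilon^{-1}).$$

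## 5 Conclusion

The exponential cost of multi-scale lazy learning is inherent in finding correlated equilibria of smooth concave games. It remains when the game is fixed, the learner is centralized and the output is unrestricted.

Three gaps remain. Without linear coupling, our bounds for $\mu=0$ differ by a factor $\log(1/\varepsilon)$ in the exponent. For constant $\mu$ and no linear coupling, we only place the exponent between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log\varepsilon^{-1}$. Finally, we did not optimize the dimension, and our dependence on $d$ is weaker than that of [ADF+26a] for outputs of bounded support.

## A Further Related Work

**Lower-bound techniques.** Hiding a long path from a query algorithm goes back to [HPV89]. It was used in [HN18] for exact correlated equilibria of many-player games. Revealing one hidden direction per query is standard in optimization [NY83, CDHS20]. Adversaries that traverse a tree appear in [DDFG24, PR24], and [DFG+24] compresses such an adversary with nearly orthogonal random vectors. Summing the players' deviation gains profile by profile is the duality of [HS89]. The new ingredient here is the payoff (1), which combines a gain at every unfinished pair with a constant operator norm.

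**Calibration.** Best responses to calibrated forecasts yield correlated equilibria [FV97]. Multi-scale forecasters for high dimension were given in [Pen25, FGMS25], and harmonic ones in [FM26]. Theorem 4.2 follows this route and serves to show that Theorem 4.1 is sharp.

## B Proof of Proposition 3.1

We use the following guarantee for projected online gradient ascent [Zin03]. On a set of diameter at most $2$, for concave utilities with gradients of norm at most $1$, the regret over $H$ steps of size $2/\sqrt H$ is at most $2\sqrt H$.

Let $K=\lceil2/\varepsilon\rceil$, $H=\lceil16/\varepsilon^2\rceil$ and $T=H^K$. Each player mixes uniformly over $K$ learners, independently of the opponent. Let $U_t$ be a player's utility against the opponent's mixture in round $t$. Learner $k$ holds its point for blocks of $H^{k-1}$ rounds, takes a gradient step on the block average of $U_t$, and restarts every $H^k$ rounds. Querying all $K^2$ current pairs in each round supplies these gradients. We output the time average of the joint play.

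Divide $[T]$ into consecutive blocks of length $H^k$. Let $M_k$ be the mean, over these blocks, of the maximum of the block average of $U_t$. Learner $k$ earns at least $M_k-2/\sqrt H$ per round. After any swap it earns at most $M_{k-1}$, because its point is constant on blocks of length $H^{k-1}$. A swap therefore gains at most

$$\frac1K\sum_{k=1}^K(M_{k-1}-M_k)+\frac2{\sqrt H}=\frac{M_0-M_K}K+\frac2{\sqrt H}.$$

We have $M_0\le1+\frac1T\sum_tU_t(0)\le1+M_K$, so the gain is at most $\varepsilon$. The number of queries is $K^2H^K$. ∎

## C Proof of Lemma 3.3

**Parts 1 and 2.** A truncated state is a state and $D$ is diagonal, so $\mathcal P$ is closed under truncation. A state involves at most $K$ nodes, each with one first visit and at most two other visits. This gives the bounds on $\|\xi\|$ and $\|\xi\|_1$.

From (1),

$$B=\sum_c\Big[e_{\alpha_c}(e_{\alpha_c-1}-e_{\omega_c+1})^\top-2(e_{\alpha_c-1}-e_{\omega_c+1})(e_{\omega_c}+e_{\omega_c+1})^\top\Big].$$

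The maps $c\mapsto\alpha_c$ and $c\mapsto\omega_c$ are injective. So every absolute row sum is at most $2+4+4=10$, and every absolute column sum is at most $1+1+4+4=10$. Hence $B$ has operator norm at most $10$ on both $\ell_1$ and $\ell_2$.

The entries of $D^{-1}$ are at most $1$, so $R$ is $10$-Lipschitz. For $\xi\in\mathcal P$, the vector $D^{-1}\xi$ is an average of indicator vectors with at most $3K$ ones. Thus $\|R(\xi)\|\le10\sqrt{3K}+1\le20\sqrt K$ and $\|R(\xi)\|_1\le30K+1\le31K$. The formula for $B$ also shows that $B_{ij}=0$ for $i>j+1$, which gives the support claim.

**Part 3.** We first show that all unfinished states $a,a'$ satisfy

$$\langle Da',D(a^+-a)\rangle+\langle Da,D(a'^+-a')\rangle\le9.\tag{2}$$

In these inner products a first visit has weight $2$ and any other visit has weight $1$. We sum node by node, using (S3). Each deviation introduces at most one absent node, and these contribute at most $4+4$ in total. Every other contribution comes from a node that is absent from neither state.

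- A node closed in both states contributes a negative amount.
- A node open in one state and closed in the other contributes at most $2$ from the added visits. It contributes at most $-2$ from the deleted ones, because both states contain its first visit.
- A node open in both states contributes $1$ if exactly one of them contains its middle visit, and $0$ otherwise.

At most one node contributes $1$ in the last case. For such a node $b$, both clocks lie in $[\alpha_b,\omega_b]$, one before the middle visit and one at or after it. Two such nodes would have intersecting intervals, so one would be a proper descendant of the other. But a proper descendant's interval lies strictly on one side of its ancestor's middle visit. This proves (2).

All coordinates are nonnegative, so the face $\{\xi_N=0\}$ is the convex hull of the points $Da$ with $a$ unfinished. Fix a triangulation of this face that uses only its vertices. It represents each $\xi$ as $\mathbb E[Da]$, for a random unfinished state $a$ whose law is a Borel function of $\xi$. Set $\Delta(\xi)=\mathbb E[D(a^+-a)]$. Then $\xi+\Delta(\xi)=\mathbb E[Da^+]\in\mathcal P$.

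Since $R$ is affine, averaging Lemma 3.2 over independent $a$ and $a'$ gives the first inequality. Averaging (2) over two independent copies of $a$ gives $2\langle\xi,\Delta(\xi)\rangle\le9$. Finally, $\Delta(\xi)$ is a difference of two nonnegative vectors of squared norm at most $4K$, so $\|\Delta(\xi)\|^2\le8K$. ∎

## D Analysis of Tour-Game

### D.1 Incoherence

Let $V$ be incoherent, and let $V_I$ be its submatrix with columns in $I$. The matrix $V^\top V$ has unit diagonal and off-diagonal entries of size at most $\gamma$. Hence

$$\|V^\top Vz-z\|_\infty\le\gamma\|z\|_1,\qquad\|Vz\|^2\le\|z\|^2+\gamma\|z\|_1^2,\qquad\|V_I\|^2\le1+\gamma|I|.\tag{3}$$

In particular, $\|V_I\|^2\le2$ whenever $|I|=O(K^7)$ and $K$ is large.

Let $\|x\|\le\rho$. Fewer than $8\rho^2/\tau^2=8192K^7$ coordinates of $V^\top x$ exceed $\tau/2$ in absolute value. Otherwise a set $I$ of that many would have $\|V_I^\top x\|^2>2\rho^2$. So $s(x)$ has $O(K^7)$ nonzero coordinates. Applying (3) to its support, and then Cauchy–Schwarz, gives

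$$\|s(x)\|^2\le\|x\|^2+O(K^{-2}),\qquad\|s(x)\|_1=O(K^4).\tag{4}$$

For any $V$, write $\mathcal Y=\mathcal P+[-\tau,\tau]^N$ and $\zeta(x)=V^\top x-\Pi_{\mathcal Y}V^\top x$. Then

$$\Psi(x)=\tfrac12\|\zeta(x)\|^2=\min_{p\in\mathcal P}\tfrac12\|\sigma(V^\top x-p)\|^2,\qquad\nabla\Psi(x)=V\zeta(x),\tag{5}$$

and $\zeta(x)=\sigma(V^\top x-p)$ for any minimizer $p$.

### D.2 Proof of Lemma 3.4

Let $I$ be the union of the supports of $s(y)$ and $s(y')$. Then

$$\|s(y)-s(y')\|\le\|V_I^\top(y-y')\|\le\sqrt2\,\|y-y'\|.$$

The maps $\Pi_{\mathcal P}$ and $\sigma$ are nonexpansive, and $R$ is $10$-Lipschitz. The vector $\sigma(R(\xi(y)))$ has at most $31K/\tau=31K^4$ nonzero coordinates. So $V$ stretches such a vector, or a difference of two of them, by at most $\sqrt2$. Therefore $f$ is $20$-Lipschitz and $\|f\|\le20\sqrt{2K}\le\rho$.

A coordinate of $\zeta(x)=\sigma(V^\top x-p)$ is nonzero only if $V^\top x$ or $p$ exceeds $\tau/2$ there in absolute value. There are $O(K^7)$ such coordinates. Let $z=\zeta(x)-\zeta(x')$. The map $\mathrm{Id}-\Pi_{\mathcal Y}$ is firmly nonexpansive, so

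$$\|Vz\|^2\le2\|z\|^2\le2\langle z,V^\top(x-x')\rangle\le2\|Vz\|\,\|x-x'\|.$$

Thus $\nabla\Psi$ is $2$-Lipschitz on the ball. It vanishes at the origin, because $0\in\mathcal P$.

It follows that $\nabla_xU=f(y)-\nabla\Psi(x)-\lambda x$ has norm at most $4\rho$. Its Lipschitz constant is at most $\sqrt{20^2+3^2}<21$. ∎

### D.3 Proof of Lemma 3.5

If $x$ is not unfinished, set $\phi(x)=x$. Otherwise write $s=s(x)$ and $\xi=\xi(x)$. We have $s_N=0$. Since $\mathcal P$ is closed under truncation, the nearest point $\xi$ also has $\xi_N=0$. So $\Delta=\Delta(\xi)$ is defined.

Let $m=s-\xi$. Let $\beta m$, with $\beta\in[0,1]$, be the projection of $m$ onto the ball of radius $20\sqrt K$. Define

$$z=\xi+\eta\Delta+\beta m,\qquad\phi(x)=Vz .$$

Since $\xi+\eta\Delta\in\mathcal P$, we have $\|z\|\le22\sqrt K$. By (4), $\|z\|_1=O(K^4)$. Then (3) gives

$$\|\phi(x)\|^2\le\|z\|^2+O(K^{-2})\le\rho^2,\qquad\|V^\top\phi(x)-z\|_\infty=O(K^{-6})\le\tau.\tag{6}$$

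In particular $\phi(x)$ is feasible. Fix $y$ and put $r=\sigma(R(\xi(y)))$. Then $f(y)=Vr$, $\|r\|\le20\sqrt K$ and $\|r\|_1\le31K$. We compare the three terms of $U$ at $x$ and at $\phi(x)$.

*The linear term.* We have $\|V^\top x-s\|_\infty\le\tau$ and $\tau\|r\|_1=O(K^{-2})$. With (6), this gives

$$\langle\phi(x)-x,f(y)\rangle\ge\langle z-s,r\rangle-O(K^{-2})=\eta\langle\Delta,r\rangle+\langle\beta m-m,r\rangle-O(K^{-2}).\tag{7}$$

*The distance term.* By (6), $V^\top\phi(x)-\beta m\in\mathcal Y$. Hence $\Psi(\phi(x))\le\frac12\|\beta m\|^2$.

For a real number $q$, consider $\frac12\sigma(q-p)^2$ and $\frac12(\sigma(q)-p)^2$ as functions of a real variable $p$. They agree at $p=0$, and their derivatives differ by at most $2\tau$. So they differ by at most $2\tau|p|$. Summing over coordinates in (5), and using $\|p\|_1\le4K$ on $\mathcal P$, we get $\Psi(x)\ge\frac12\|m\|^2-8K\tau$. Thus

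$$\Psi(x)-\Psi(\phi(x))\ge\tfrac12\|m\|^2-\tfrac12\|\beta m\|^2-O(K^{-2}).\tag{8}$$

The terms involving $m$ in (7) and (8) sum to $\frac12\|m-r\|^2-\frac12\|\beta m-r\|^2$. This is nonnegative, because $r$ lies in the ball onto which $m$ was projected.

*The quadratic term.* Since $\xi=\Pi_{\mathcal P}s$, we have $\langle m,p-\xi\rangle\le0$ for all $p\in\mathcal P$. Taking $p=0$ and $p=\xi+\Delta$ gives $\langle m,\xi\rangle\ge0$ and $\langle m,\Delta\rangle\le0$. Therefore

$$\|z\|^2\le\|\xi+\eta\Delta\|^2+2\langle\xi,m\rangle+\|m\|^2=\|s\|^2+2\eta\langle\xi,\Delta\rangle+\eta^2\|\Delta\|^2 .$$

By (4), (6) and Lemma 3.3,

$$\|\phi(x)\|^2-\|x\|^2\le10\eta+8K\eta^2+O(K^{-2}).\tag{9}$$

Finally, $|\langle\Delta,r-R(\xi(y))\rangle|\le\tau\|\Delta\|_1\le8K\tau$. Combining this with (7)–(9) gives

$$U(\phi(x),y)-U(x,y)\ge\eta\,\langle\Delta(\xi(x)),R(\xi(y))\rangle-\lambda(5\eta+4K\eta^2)-O(K^{-2}).$$

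If $y$ is also unfinished, add the symmetric inequality and apply Lemma 3.3. The sum is at least

$$\eta\,(1-10\lambda-8\lambda K\eta)-O(K^{-2}).$$

Here $10\lambda\le1/4$, $8\lambda K\eta\le1/4$ and $\eta\ge1/(1+K)$. So the sum is at least $\eta/4$ for large $K$. ∎

### D.4 Proof of Lemma 3.6

Under both matrices, $s(y)$ is the same vector, and it is supported in $[t-1]$. Since $\mathcal P$ is closed under truncation, $\xi(y)$ is also supported in $[t-1]$. By Lemma 3.3, $\sigma(R(\xi(y)))$ is supported in $[t]$. So $f(y)$ is the same under both matrices, and likewise $f(x)$.

Let $q$ be either $V^\top x$ or $(V^{(t)})^\top x$. These two vectors have the same truncation $[q]_{t-1}$, and their other coordinates lie in $[-\tau,\tau]$. If $p\in\mathcal Y$, then $[p]_{t-1}+q-[q]_{t-1}\in\mathcal Y$ as well. Hence $\Pi_{\mathcal Y}q$ agrees with $q$ from coordinate $t$ on. Its truncation is the point of $\{[p]_{t-1}:p\in\mathcal Y\}$ nearest to $[q]_{t-1}$.

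So $\zeta(x)$ is supported in $[t-1]$ and is the same under both matrices. By (5), $\Psi(x)$ and $\nabla\Psi(x)$ are also the same, and likewise for $y$. These quantities determine the answer to the query. ∎

## E Proof of Theorem 4.1

Set $\lambda=21\mu\le1/40$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For every fixed $x\neq0$ and $r>0$, Hoeffding's inequality gives

$$\Pr\big[|\langle v_i,x\rangle|>r\big]\le2\exp\big(-dr^2/(2\|x\|^2)\big).\tag{10}$$

Since $d\ge K^{22}$, the matrix $V$ is incoherent except with probability $2N^2e^{-K^2/2}=o(1)$. Here and below, $o(1)$ refers to $K\to\infty$, uniformly in the other parameters.

Rescale Tour-Game to the unit ball by setting $u(x,y)=U(\rho x,\rho y)/(21\rho^2)$. For incoherent $V$, Lemma 3.4 shows that this game is smooth. It is also $\mu$-strongly concave, symmetric and linearly coupled. By Lemma 3.5, at every pair of unfinished actions the two deviations gain a total of at least

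$$\Gamma=\frac{\eta}{84\rho^2}=\frac1{86016\,K(1+672\mu K)}=\Omega(K^{-2}).$$

From $K\le c_0\kappa$ we get $\varepsilon K\le c_0$ and $\varepsilon\mu K^2\le c_0^2$. So $\varepsilon<\Gamma/4$ if $c_0$ is a small enough absolute constant. We continue to describe actions in the unscaled coordinates.

Consider an algorithm that makes $q\le N-1$ queries. Extend it arbitrarily, with the same query bound, to transcripts that no valid game produces. In a *simulated run*, answer its $t$-th query using $V^{(t)}$.

In this run, the $t$-th query depends only on the algorithm's coins and on $v_1,\dots,v_{t-1}$. By (10) and a union bound, the hypothesis of Lemma 3.6 holds for all queries except with probability

$$4N^2\exp(-K^{15}/2048)=o(1).$$

When it holds, induction on $t$ shows that the simulated and true runs coincide.

The output $\pi$ of the simulated run is independent of $v_N$. Let $p$ be the mass that $\pi$ gives to pairs in which some action is not unfinished. By (10) and Fubini's theorem, $\mathbb E\,p\le4\exp(-K^{15}/2048)$. Markov's inequality then gives $p\le\Gamma/10$ with probability $1-o(1)$.

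Suppose that $V$ is incoherent, the two runs coincide, and $p\le\Gamma/10$. In the rescaled game a deviation loses at most $2$. So the expected gains of the two players under $\pi$ sum to at least

$$(1-p)\Gamma-4p\ge\Gamma-5p\ge\Gamma/2>2\varepsilon .$$

Hence $\pi$ is not an $\varepsilon$-CE.

For large $K$, these three events hold together with probability greater than $1/2$. Averaging over $V$ yields an incoherent $V$ on which the algorithm fails with probability greater than $1/2$. Therefore $Q_{\rm lin}\ge N\ge2^K$. ∎

## F Proof of Theorem 4.2

Fix a player and drop the index $i$. Let $\bar g_t=\mathbb E_{\pi_t}f$, which is the mean of $g_t$ given the earlier rounds. Since $\|f\|\le2$, we have $\|g_t\|\le2$ and $\mathbb E\|g_t-\bar g_t\|^2\le4/n$. For $s\in[T-J]$, define the error of the $s$-th forecast by

$$r_s=\sum_{j\le J}\theta_j\bar g_{s+j}-p_s,\qquad\text{and let}\qquad E=\frac1T\sum_{s=1}^{T-J}\|r_s\|^2 .$$

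**From forecast errors to swap gains.** Put $F_s(x)=\langle x,p_s\rangle-\Phi(x)$. Group the output distribution by the index $s$ of the frozen action that the player uses. Each $s\in[T-J]$ has weight $1/T$. Conditionally on such an index, replacing $x_s$ by $z$ gains

$$F_s(z)-F_s(x_s)+\langle z-x_s,r_s\rangle .$$

This is at most $\delta+2\|r_s\|$.

If $\mu>0$, let $x^*$ maximize $F_s$. Strong concavity gives $F_s(z)\le F_s(x^*)-\frac\mu2\|z-x^*\|^2$ and $\frac\mu2\|x_s-x^*\|^2\le\delta$. So the gain is also at most

$$\delta-\tfrac\mu2\|z-x^*\|^2+\big(\|z-x^*\|+\|x^*-x_s\|\big)\|r_s\|\le2\delta+\|r_s\|^2/\mu .$$

The remaining indices have total weight $J/T\le\varepsilon/8$, and a deviation gains at most $2$ on them. By Cauchy–Schwarz, every swap function therefore gains at most

$$\varepsilon/2+\min\{2\sqrt E,\ E/\mu\},\tag{11}$$

where the second entry is omitted if $\mu=0$.

**Bounding the forecast errors.** Extend $g_t$ by zero outside $[T]$. Write $r_s=A_s+M_s$, where

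$$A_s=\sum_{j\le J}\theta_j(g_{s+j}-g_{s-j}),\qquad M_s=\sum_{j\le J}\theta_j(\bar g_{s+j}-g_{s+j}).$$

The map $g\mapsto A$ is a convolution. Its Fourier multiplier at frequency $\vartheta$ has modulus $\frac2h\big|\sum_{j\le J}\sin(j\vartheta)/j\big|$.

The sine sum is at most $5$ in absolute value. By symmetry it suffices to check $0<\vartheta\le\pi$. The terms with $j\le1/\vartheta$ contribute at most $1$. By Abel summation, the others contribute at most $\vartheta/\sin(\vartheta/2)<4$. Parseval's identity, applied to each coordinate, now gives

$$\sum_s\|A_s\|^2\le\frac{100}{h^2}\sum_t\|g_t\|^2\le\frac{400\,T}{h^2}.$$

This bound holds for every realization of the samples.

The vectors $\bar g_t-g_t$ are martingale differences, so $\mathbb E\|M_s\|^2\le\frac4n\sum_j\theta_j^2\le8/(nh^2)$. Apply Markov's inequality to the sum over all players. With probability at least $2/3$, every player has $\frac1T\sum_{s\le T-J}\|M_s\|^2\le24/h^2$. On this event,

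$$E\le\frac{2\cdot400+2\cdot24}{h^2}\le\frac{900}{h^2}$$

for every player.

We have $h\ge\ln J\ge170\kappa$. If $\mu\le\varepsilon$, then $h\ge120/\varepsilon$, and so $2\sqrt E\le\varepsilon/2$. If $\mu>\varepsilon$, then $h\ge120/\sqrt{\mu\varepsilon}$, and so $E/\mu\le\varepsilon/2$. By (11), the output is an $\varepsilon$-CE.

**Counting queries.** Estimation takes $O(n^2)$ queries per round. Each freezing step maximizes a $1$-smooth concave function over a set of diameter at most $2$. Projected gradient ascent does this to accuracy $\delta$ with $O(1/\delta)$ queries. The total is $O((n^2+n/\varepsilon)J/\varepsilon)$. Since $1/\varepsilon\le2\kappa^2$, this is $n^2\exp(O(\kappa))$. ∎
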